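# On the Set of Exponents with Heavy-Tailed $L^p$-Norms, with Applications to the Hill Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** Extreme value analysis of functional data often starts from the assumption that the $L^p$-norm of a random function $Y$ is heavy-tailed. We determine for which sets of exponents $p$ this assumption can hold. Without further conditions, the possible sets are exactly the $F_{\sigma\delta}$ sets. If the ratio $\|Y\|_\infty/\|Y\|_1$ of an extreme function exceeds $e^\ell$ with probability $O(e^{-w(\ell)})$, the answer is decided by the integral $\int^\infty \ell^{-2}\ln w(\ell)\,d\ell$. When it diverges, heavy tails for infinitely many $p$ in a bounded interval force heavy tails for every finite $p$. When it converges, every closed subset of a compact interval occurs, even for Lipschitz functions. We also study rates when the ratio is bounded. A polynomial remainder in the Pareto approximation on an interval of exponents gives the remainder $O(1/\ln x)$ at the other exponents, and this order is optimal. The Hill estimator may then converge only logarithmically, while a smoothed estimator keeps a polynomial rate.

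**Keywords:** Functional data analysis, Hill estimator, $L^p$-norm, Quasi-analyticity, Regular variation

**AMS subject classification:** 60G70, 62G32, 62R10, 26E10

## 1. Introduction

To decide whether an observed curve is extreme, one has to choose how to measure its size. The $L^1$-norm records an accumulated load, the $L^2$-norm an energy, and the supremum norm a peak. Pere, Avelin, Garino, Ilmonen and Viitasaari [16] studied the Hill estimator computed from approximations of $\|Y_1\|_p,\ldots,\|Y_n\|_p$ for an arbitrary $p\ge1$. They take heavy-tailedness of $\|Y\|_p$ as an assumption, and one way they verify their Monte Carlo condition is to assume the same of $\|Y\|_{2p}$.

In the present article we ask how these assumptions constrain each other. Which sets can be the set of exponents $p$ for which $\|Y\|_p$ is heavy-tailed? For instance, if the Hill estimator is consistent for every $p\in[2,3]$, must it be consistent for $p=4$?

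Theorem 1 shows that in general the only restriction on the set is its Borel class. Our main result, Theorem 2, treats the situation in which extreme curves are seldom sharply peaked. It gives an identity theorem for heavy tails, a necessary and sufficient condition on the peakedness bound for that theorem to hold, and all possible sets on both sides of the threshold. Stretched exponential bounds, which Gaussian shapes satisfy, are enough. Moments of all orders are not. Theorems 3 and 4 determine how much of a second-order condition passes from one exponent to another.

Earlier comparisons of norms start from regular variation of $Y$ itself. Regular variation in $C([0,1])$ implies regular variation in $L^p([0,1])$, see [6] for $p=2$ and [2] for general $p$. An example in [6], with a heavy-tailed $L^2$-norm and a super-heavy-tailed supremum, shows that the converse fails. For linear functionals of a random vector, the inverse question is Kesten's problem, studied in [1, 5, 11]. Inverse problems for sums and products are treated in [7, 12]. We are not aware of an earlier description of the possible sets of exponents, or of an identity theorem in $p$. We assume nothing about convergence of the angular part of $Y$.

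Several of our tools come from related problems. Quasi-analytic classes were used in [3] to decide when infinitely many projections determine a probability measure. Oscillating perturbations of a Pareto law are the usual source of counterexamples in [11, 12]. Our integral is of the kind found in Levinson's $\log\log$ theorem and in Beurling's work on analytic continuation [4], and logarithmic remainders are familiar from Tauberian theory [13]. The main new step is Proposition C.1, which represents every function in a Beurling algebra as a mixture of complex powers of $L^p$-norms, with control on the peakedness.

Section 2 contains the definitions and the two characterizations. Section 3.1 applies them to Hölder continuous functions and to discretized norms, and Section 3.2 concerns rates. The proofs are in the appendices.

## 2. General framework

Let $Y$ be a jointly measurable random function on $[0,1]$, and let $\|\cdot\|_p$ be the norm of $L^p([0,1])$.

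**Definition 1.** A finite random variable $X$ is heavy-tailed with extreme value index $\gamma>0$, written $X\in RV_\gamma$, if $\mathbb P(X>tx)/\mathbb P(X>t)\to x^{-1/\gamma}$ as $t\to\infty$ for all $x>0$. We set
$$\mathcal H(Y)=\{p\in[1,\infty):\ \|Y\|_p\in RV_{\gamma(p)}\text{ for some }\gamma(p)>0\}.$$

Let $X_1,\ldots,X_n$ be i.i.d. copies of $\|Y\|_p$, with order statistics $X_{1,n}\le\cdots\le X_{n,n}$. The Hill estimator is
$$\tilde\gamma_n=\frac1k\sum_{i=0}^{k-1}\ln\frac{X_{n-i,n}}{X_{n-k,n}},$$
where $k=k_n$ is intermediate, that is, $k\to\infty$ and $k/n\to0$. If also $k_{n+1}/k_n\to1$, then $\tilde\gamma_n$ converges in probability to a positive constant if and only if $p\in\mathcal H(Y)$, see [15] and [8, Theorems 3.2.2 and 3.2.4]. Thus $\mathcal H(Y)$ is the set of exponents for which the Hill estimator can be used.

Recall that an $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

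**Theorem 1.** *Consider random functions that belong to $L^p([0,1])$ for all finite $p$.*

1. *For every such $Y$, the set $\mathcal H(Y)$ is an $F_{\sigma\delta}$ set. On this set, $\gamma(p)$ is non-decreasing in $p$ and convex in $1/p$.*
2. *Let $E\subset[1,\infty)$ be an $F_{\sigma\delta}$ set, and let $\gamma:[1,\infty)\to(0,\infty)$ be non-decreasing in $p$ and convex in $1/p$. Then there is such a $Y$ with $\mathcal H(Y)=E$ and $\|Y\|_p\in RV_{\gamma(p)}$ for all $p\in E$.*

For example, $\|Y\|_p$ can be heavy-tailed exactly when $p$ is rational. The functions in the construction become more peaked as they become larger. We next rule this out in a quantitative way.

**Definition 2.** A *weight* is a continuous function $w:[0,\infty)\to[0,\infty)$ such that $w(0)=0$ and $w(\ell)/\ell$ is positive and non-decreasing on $(0,\infty)$. For $b\in(1,\infty]$, put $K=\|Y\|_b/\|Y\|_1$, with $K=1$ if $Y=0$. The class $\mathcal C(b,w)$ consists of the random functions $Y\in L^b([0,1])$ for which $\|Y\|_b$ is unbounded and, for some $C<\infty$,
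$$\limsup_{x\to\infty}\mathbb P\big(\ln K\ge\ell\ \big|\ \|Y\|_b>x\big)\le Ce^{-w(\ell)},\qquad \ell\ge0.\tag{1}$$

**Theorem 2.** *Let $1<a<b\le\infty$, let $w$ be a weight, and set*
$$\mathcal I(w)=\int_1^\infty\frac{\ln w(\ell)}{\ell^2}\,d\ell .$$

1. *If $\mathcal I(w)=\infty$, then the sets $\mathcal H(Y)\cap[1,a]$ with $Y\in\mathcal C(b,w)$ are exactly the finite subsets of $[1,a]$ and $[1,a]$ itself. If $Y\in\mathcal C(b,w)$ and $\mathcal H(Y)$ has an accumulation point in $[1,b)$, then $\|Y\|_p\in RV_\gamma$ for all $p\in[1,b)$, with a common $\gamma$.*
2. *If $\mathcal I(w)<\infty$, then the sets $\mathcal H(Y)\cap[1,a]$ with $Y\in\mathcal C(b,w)$ are exactly the closed subsets of $[1,a]$.*
3. *Let $E$ be one of the sets listed for $w$, and let $\gamma>0$. The function $Y\in\mathcal C(b,w)$ with $\mathcal H(Y)\cap[1,a]=E$ can be chosen so that*
$$\mathbb P(\|Y\|_p>x)=c_px^{-1/\gamma},\qquad x\ge1,\ p\in E,$$
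*and so that $Y(0)=0$ and $|Y(t)-Y(s)|\le V|t-s|$ for a Pareto variable $V\in RV_\gamma$. In addition, (1) holds with $b=\infty$ and with $V/\|Y\|_\infty$ in place of $K$.*

**Remark 1.** Read (1) as a bound on the conditional probability that $K>r$, for large $r$. The bounds $\exp(-r^c)$ with $c>0$ fall under Part 1, and so does $\exp(-r^{1/\ln\ln r})$. The bound $\exp(-r^{1/(\ln\ln r)^{1+\varepsilon}})$ falls under Part 2 for every $\varepsilon>0$, as do polynomial and lognormal bounds.

**Remark 2.** The threshold has the following origin. If $\|y\|_b\le e^\ell\|y\|_1$, then $p\mapsto\ln\|y\|_p$ is holomorphic within a distance of order $1/\ell$ from $[1,a]$. A smoothed tail probability is therefore a sum of terms of size $e^{-w(\ell)}$ that are holomorphic in shrinking neighborhoods of $[1,a]$. The integral $\mathcal I(w)$ decides whether such sums are quasi-analytic.

## 3. Applications to functional data

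### 3.1. Hölder continuous functions and discretized norms

The Riemann sum approximation in [16, Theorem 4] is governed by a random constant $V$ in the modulus of continuity. For Hölder moduli, the criterion can be stated in terms of $V$, and it then covers the supremum norm as well.

**Corollary 1.** *Suppose that $|Y(t)-Y(s)|\le V|t-s|^\eta$ for some $\eta\in(0,1]$. Assume that (1) holds with $b=\infty$ and with $V/\|Y\|_\infty$ in place of $K$, and that $\mathcal I(w)=\infty$. If $\mathcal H(Y)$ has a finite accumulation point, then $\|Y\|_p\in RV_\gamma$ for all $p\in[1,\infty]$, with a common $\gamma$.*

**Remark 3.** By Part 3 of Theorem 2, the corollary fails for every weight with $\mathcal I(w)<\infty$. The counterexamples satisfy the continuity assumption of [16] with a Lipschitz modulus, and $V$ has the same index as the heavy-tailed norms. For $p\in E$ the tail is exactly Pareto, so $\sqrt k(\tilde\gamma_n-\gamma)\to N(0,\gamma^2)$ in distribution for every intermediate sequence. For $p\in[1,a]\setminus E$, the estimator has no positive constant limit when $k_{n+1}/k_n\to1$. The choice $E=[2,3]$, $a=4$ answers the question of the introduction negatively.

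**Example 1.** For fixed $m$, the Riemann sum and Monte Carlo approximations in [16] are $L^p$-norms of random step functions with $m$ equal steps. Hence $K\le m$, and (1) holds for every weight. Without any further condition on $Y$, the approximated norm is heavy-tailed either for all finite $p$ or for only finitely many $p$ in each bounded interval. The same holds for the $\ell^p$-norms of any random vector.

**Example 2.** Let $Y=\mathcal RZ$, where $\mathcal R\in RV_\gamma$ is positive. Given $\mathcal R$, let $Z$ be a fractional Brownian motion whose Hurst index is an arbitrary measurable function of $\mathcal R$ with finitely many values. Since the shape depends on the size, $Y$ need not be regularly varying. Nevertheless, the assumption on $V$ in Corollary 1 is satisfied, see Appendix E.

### 3.2. Rates of convergence

The extreme quantile results of [16] use second-order regular variation with $\rho<0$. That condition implies
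$$\mathbb P(\|Y\|_p>x)=c_px^{-1/\gamma}\big(1+O(x^{-\beta_p})\big)\quad\text{for some }c_p,\beta_p>0.\tag{2}$$
We now determine what (2) on an interval implies for the other exponents. Write $\psi(t)=e^{-t^2}$, with $\psi(-\infty)=0$.

**Theorem 3.** *Let $Y\in L^b([0,1])$ and suppose that $K$ is bounded by a constant. Assume that (2) holds for every $p$ in a non-degenerate subinterval of $[1,b)$. Then the following hold for every $q\in[1,b)$.*

1. *There is $c_q>0$ such that $\mathbb P(\|Y\|_q>x)=c_qx^{-1/\gamma}\big(1+O(1/\ln x)\big)$.*
2. *Let $X_1,\ldots,X_n$ be i.i.d. copies of $\|Y\|_q$, and let $u=\lambda\ln n$ with $0<\lambda<\gamma$. Then, for some $\varepsilon>0$,*
$$\check\gamma_n:=\left(\ln\frac{\sum_{i=1}^n\psi(\ln X_i-u)}{\sum_{i=1}^n\psi(\ln X_i-u-1)}\right)^{-1}=\gamma+O_{\mathbb P}(n^{-\varepsilon}).$$

The logarithm in Part 1 cannot be improved, even if (2) holds at every other exponent.

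**Theorem 4.** *Let $q\in[1,\infty)$ and $\gamma>0$. There is $Y$ with $\|Y\|_\infty\le e\|Y\|_1$ such that (2) holds for all $p\ne q$, while*
$$\mathbb P(\|Y\|_q>e^u)=c_qe^{-u/\gamma}\Big(1-\frac{\sin u^2}{6\gamma u}+O(u^{-2})\Big).$$
*For every intermediate sequence, the Hill estimator based on the $L^q$-norms satisfies*
$$\tilde\gamma_n=\gamma+\frac{\sin u_n^2}{6u_n}+O_{\mathbb P}\big(u_n^{-2}+k^{-1/2}\big),\qquad u_n=\ln X_{n-k,n}.$$

**Remark 4.** Here $u_n\sim\gamma\ln(n/k)$ in probability. When $k$ is a power of $n$, the Hill estimator therefore has an oscillating error with amplitude of order $1/\ln n$. On the same data, $\check\gamma_n$ converges at a polynomial rate.

## References

[1] B. Basrak, R. A. Davis, and T. Mikosch. A characterization of multivariate regular variation. *Ann. Appl. Probab.*, 12:908–920, 2002.

[2] B. Basrak, N. Milinčević, and I. Molchanov. Foundations of regular variation on topological spaces. arXiv:2503.00921.

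[3] C. Bélisle, J.-C. Massé, and T. Ransford. When is a probability measure determined by infinitely many projections? *Ann. Probab.*, 25:767–786, 1997.

[4] A. Beurling. Analytic continuation across a linear boundary. *Acta Math.*, 128:153–182, 1972.

[5] J. Boman and F. Lindskog. Support theorems for the Radon transform and Cramér–Wold theorems. *J. Theoret. Probab.*, 22:683–710, 2009.

[6] S. Clémençon, N. Huet, and A. Sabourin. Regular variation in Hilbert spaces and principal component analysis for functional extremes. arXiv:2308.01023.

[7] E. Damek, T. Mikosch, J. Rosiński, and G. Samorodnitsky. General inverse problems for regular variation. *J. Appl. Probab.*, 51A:229–248, 2014.

[8] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[9] Y. Domar. Harmonic analysis based on certain commutative Banach algebras. *Acta Math.*, 96:1–66, 1956.

[10] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

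[11] H. Hult and F. Lindskog. On Kesten's counterexample to the Cramér–Wold device for regular variation. *Bernoulli*, 12:133–142, 2006.

[12] M. Jacobsen, T. Mikosch, J. Rosiński, and G. Samorodnitsky. Inverse problems for regular variation of linear filters, a cancellation property for σ-finite measures and identification of stable laws. *Ann. Appl. Probab.*, 19:210–242, 2009.

[13] J. Korevaar. *Tauberian Theory: A Century of Developments*. Springer, 2004.

[14] W. V. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19:533–597, 2001.

[15] D. M. Mason. Laws of large numbers for sums of extreme values. *Ann. Probab.*, 10:754–764, 1982.

[16] J. Pere, B. Avelin, V. Garino, P. Ilmonen, and L. Viitasaari. On the impact of approximation errors on extreme quantile estimation with applications to functional data analysis. arXiv:2307.03581.

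[17] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[18] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.

# Appendices

Appendix A lists the classical results that we use. Appendices B–D contain the proofs, and Appendix E concerns Example 2. Throughout, $S_p=\ln\|Y\|_p$, and the constant $C$ may change from line to line.

## A. Results from analysis

**(F1) Denjoy–Carleman** [10, Theorem 1.3.8]. Let $f$ be smooth on a compact interval, with $|f^{(j)}|\le C^{j+1}m_j^j$ for $j\ge1$, where $m_j>0$ is non-decreasing and $\sum1/m_j=\infty$. If $f$ and all its derivatives vanish at one point, then $f\equiv0$.

**(F2) Wiener** [13, Chapter II]. Let $h\in L^1(\mathbb R)$ have a Fourier transform without zeros. If $g$ is bounded and $\int h(t-v)g(t)\,dt$ does not depend on $v$, then $g$ is constant almost everywhere.

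**(F3) Bernstein–Walsh** [17, Theorem 6.3.1]. Let $\Sigma\subset\mathbb C$ be compact with connected complement, and let $O\supset\Sigma$ be open. There are $C$ and $\varrho<1$ such that, for every $N$, each holomorphic $f$ with $|f|\le1$ on $O$ is within $C\varrho^N$ on $\Sigma$ of a polynomial of degree at most $N$. (That $C$ is independent of $f$ follows from the uniform boundedness principle.)

**(F4) Beurling–Domar** [9]. Let $\Omega$ be concave and non-decreasing on $[0,\infty)$, with $\Omega(0)=0$ and $\int_1^\infty u^{-2}\Omega(u)\,du<\infty$. The functions of a given period whose Fourier coefficients satisfy $\|f\|=\sum_n|\hat f(n)|e^{\Omega(|n|)}<\infty$ form a Banach algebra. The spectrum of an element is its range. The algebra contains non-zero functions supported, modulo the period, in arbitrarily short intervals.

**(F5) Two-constants theorem** [17, Section 4.3]. Let $D$ be a bounded domain, $J\subset D$ a non-degenerate compact segment, and $q\in D$. There is $\omega>0$ such that $|h(q)|\le\varepsilon^\omega$ whenever $h$ is holomorphic, $|h|\le1$ on $D$, and $|h|\le\varepsilon\le1$ on $J$.

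**(F6) Selberg's functions** [18]. For every bounded interval $A$ and every $\Delta>0$ there are continuous integrable functions $f_-\le\mathbf 1_A\le f_+$ with Fourier transforms supported in $[-\Delta,\Delta]$ and $\int(f_+-f_-)\le C/\Delta$. Here $C$ is absolute.

## B. Proof of Theorem 1

**Part 1.** The norm is continuous in $p$. By Fatou's lemma, $\mathbb P(S_p>u)$ is lower semicontinuous in $p$ and $\mathbb P(S_p\ge u)$ is upper semicontinuous. For integers $j\ge2$ and $N$, and rational $\alpha>0$, let $F_{j,N,\alpha}$ be the set of $p$ such that
$$\mathbb P(S_p>u+v)\le e^{-\alpha v+\alpha/j}\,\mathbb P(S_p\ge u),\qquad \mathbb P(S_p>u)\le e^{\alpha v+\alpha/j}\,\mathbb P(S_p\ge u+v)$$
for all $u\ge N$ and $v\in[0,1]$. This set is closed. Taking limits from the right in $u$ shows that it does not change if $\ge$ is replaced by $>$ inside the probabilities.

The set $G$ of those $p$ for which $S_p$ is unbounded above is a $G_\delta$ set. For $p\in G$, the two inequalities say that
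$$\Big|\ln\frac{\mathbb P(S_p>u)}{\mathbb P(S_p>u+v)}-\alpha v\Big|\le\frac\alpha j .$$
If this holds for every $j$, with some $N_j$ and $\alpha_j$, then the case $v=1$ shows that $\alpha_j$ has a positive finite limit, and hence $p\in\mathcal H(Y)$. The converse follows from the uniform convergence theorem for regularly varying functions. Thus $\mathcal H(Y)=G\cap\bigcap_j\bigcup_{N,\alpha}F_{j,N,\alpha}$ is an $F_{\sigma\delta}$ set.

The index is monotone because the norms are. Let $p_0,p,p_1\in\mathcal H(Y)$ satisfy $1/p=(1-\lambda)/p_0+\lambda/p_1$ with $0<\lambda<1$. Hölder's inequality gives
$$\mathbb P\big(\|Y\|_p>t^{(1-\lambda)\gamma(p_0)+\lambda\gamma(p_1)}\big)\le\sum_{i=0}^1\mathbb P\big(\|Y\|_{p_i}>t^{\gamma(p_i)}\big)=t^{-1+o(1)},$$
so $\gamma(p)\le(1-\lambda)\gamma(p_0)+\lambda\gamma(p_1)$.

**Part 2.** There are compactly supported continuous functions $f_n:\mathbb R\to[0,1]$ such that $f_n(p)\to0$ exactly when $p\in E$. We recall this classical construction of Hahn and Sierpiński. Write $\mathbb R\setminus E=\bigcup_j\bigcap_iO_{j,i}$, with open sets $O_{j,i}$ that decrease in $i$. Choose continuous functions $0\le h_{j,i,l}\le1$, $l\ge1$, with compact supports in $O_{j,i}$, so that at each point of $O_{j,i}$ only finitely many are non-zero and one of them equals $1$. Any enumeration of the functions $h_{j,i,l}/j$ has the required property.

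Let $N$ be standard normal. By uniform continuity, we can choose $t_n\ge1$ with $t_{n+1}-t_n\ge n$ and
$$\sup_p\mathbb E|f_n(p+t^{-1/4}N)-f_n(p)|\le1/n,\qquad t\ge t_n.$$
Set $g_t=f_n$ for $t\in[t_n,t_n+1)$, and $g_t=0$ for all other $t>0$.

Using supporting lines, write $\gamma(p)=\sup_{j\ge1}(\kappa_j-\lambda_j/p)$ with $\lambda_j\ge0$. Let $\xi_t$ equal $e^{\kappa_jt}$ with probability $2^{-j}e^{-\lambda_jt}$, and $0$ otherwise. Let
$$\zeta_t=\exp(t^{1/4}N)\,\mathbf 1\{\mathcal E>g_t(t^{-1/4}N)\},$$
where $\mathcal E$ is standard exponential and $\xi_t,N,\mathcal E$ are independent. Let $y_t$ be the quantile function of $\xi_t\zeta_t$, and set $Y=y_T$ with $T$ standard exponential.

Fix $p$. A Gaussian shift gives $\ln\|y_t\|_p=M(t)-\Delta(t)$, where
$$M(t)=\frac1p\ln\sum_j2^{-j}e^{(p\kappa_j-\lambda_j)t}+\frac{p\sqrt t}2,\qquad \Delta(t)=-\frac1p\ln\mathbb Ee^{-g_t(p+t^{-1/4}N)}.$$
The first term of $M$ is convex with asymptotic slope $\gamma(p)$, so $M'(t)\to\gamma(p)$. Moreover, $\Delta\ge0$ and $\Delta(t)-g_t(p)/p\to0$. We have
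$$e^t\,\mathbb P(S_p>M(t)+x)=\int_{-t}^\infty e^{-r}\,\mathbf 1\{M(t+r)-M(t)-\Delta(t+r)>x\}\,dr.$$
For fixed $x$ and large $t$, the integrand vanishes when $r$ is below a constant. Hence dominated convergence applies.

If $p\in E$, the integral tends to $e^{-x/\gamma(p)}$. As $M$ is continuous and tends to infinity, $\|Y\|_p\in RV_{\gamma(p)}$.

If $p\notin E$, take $t=t_n$ along a subsequence on which $f_n(p)/p\to c>0$. The integral tends to
$$\int_{\mathbb R} e^{-r}\,\mathbf 1\{\gamma(p)r-c\mathbf 1_{[0,1)}(r)>x\}\,dr.$$
This equals $e^{-1}$ for all $x$ strictly between $\max(0,\gamma(p)-c)$ and $\gamma(p)$. A limit that is positive and constant on an interval excludes regular variation with any index $\gamma>0$. ∎

## C. Proof of Theorem 2

Write $I=[1,a]$ and $\Lambda=w^{-1}$. The function $\Lambda(t)/t$ is non-increasing. Tonelli's theorem gives
$$\int_1^\infty\frac{dt}{t\Lambda(t)}=\int_{\Lambda(1)}^\infty\frac{\ln w(\ell)}{\ell^2}\,d\ell,\tag{3}$$
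so the left side is finite exactly when $\mathcal I(w)<\infty$. We first show that no other sets occur, and then construct the listed ones.

**Lemma C.1.** *There is $c=c(a,b)>0$ with the following property. Let $\ell\ge1$, $p\in I$ and $0<\|y\|_b\le e^\ell\|y\|_1<\infty$. Then $q\mapsto\ln\|y\|_q$ extends holomorphically to the disc $|z-p|<c/\ell$, and there it differs from $\ln\|y\|_p$ by at most $1$.*

*Proof.* We may assume that $\|y\|_p=1$. Let $\delta=\min(1,b-a)$, and take all integrals over $\{y\ne0\}$. Since $\|y\|_{p+\delta}\le e^\ell$ and $\int|y|^{p-\delta}\le1$,
$$\int|y|^pe^{\delta|\ln|y||}\le e^{\ell(a+1)}+1\le e^{\ell(a+2)}.$$
Thus $Z(z)=\int|y|^z$ is holomorphic for $|z-p|<\delta$. Jensen's inequality for the probability measure $|y|^pdt$ gives
$$|Z(z)-1|\le e^{\ell(a+2)|z-p|/\delta}-1 .$$
Take $c=\delta/(4(a+2))$. On the disc $|z-p|<c/\ell$ we have $|Z(z)-1|<0.3$ and $|z|>11/12$. Hence $z^{-1}\ln Z(z)$ is the required extension. ∎

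*Proof that no other sets occur.* Let $Y\in\mathcal C(b,w)$. We may assume that there is $p_1\in\mathcal H(Y)\cap I$. Put $\alpha=1/\gamma(p_1)$ and $H(u)=\mathbb P(S_{p_1}>u)$.

**Step 1.** By (1), there is $\ell_0$ such that $\mathbb P(S_b>u)\le2\mathbb P(S_1>u-\ell_0)$ for large $u$. Since $S_1\le S_p\le S_b$ and $H(u+v)/H(u)\to e^{-\alpha v}$, it follows that
$$C^{-1}H(u)\le\mathbb P(S_p>u)\le CH(u),\qquad u\in\mathbb R,\ p\in[1,b].\tag{4}$$
In particular, all heavy-tailed norms with $p\le b$ have index $1/\alpha$. Potter's bounds give
$$H(u+v)\le Ce^{(\alpha+1)|v|}H(u),\qquad u\ge0,\ v\in\mathbb R.$$
Together with (4), this justifies each passage to the limit under an integral below.

**Step 2.** Define
$$F_u(p,v)=\frac{\mathbb E\psi(S_p-u-v)}{H(u)}=\int_{\mathbb R}\psi'(t-v)\frac{\mathbb P(S_p>u+t)}{H(u)}\,dt.\tag{5}$$
Write $F_u=\sum_{\ell\ge1}F_{u,\ell}$, where $F_{u,\ell}$ is the contribution of the event $\{\ell-1\le\ln K<\ell\}$ to the expectation. Set
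$$\pi_{u,\ell}(v)=\int_0^\infty te^{-t^2/2}\,\frac{\mathbb P(S_b>u+v-t,\ \ln K\ge\ell-1)}{H(u)}\,dt .$$
By (1) and the reverse Fatou lemma, $\limsup_{u\to\infty}\pi_{u,\ell}(v)\le C_ve^{-w(\ell-1)}$.

For real $x$ and complex $|\zeta|\le1$,
$$|\psi(x+\zeta)|\le e^3e^{-x^2/2}\le e^3\int_0^\infty te^{-t^2/2}\mathbf 1\{x>-t\}\,dt.\tag{6}$$
By Lemma C.1, $F_{u,\ell}(\cdot,v)$ therefore extends holomorphically to the disc of radius $c/\ell$ around each $p\in I$, with modulus at most $e^3\pi_{u,\ell}(v)$. Cauchy's estimates and (6) give, on $I$,
$$|\partial_p^jF_{u,\ell}|\le e^3j!\,(\ell/c)^j\pi_{u,\ell}(v),\qquad \sum_{\ell'\ge\ell}F_{u,\ell'}\le e^3\pi_{u,\ell}(v).$$

Let $u_n\to\infty$ be arbitrary. By the Arzelà–Ascoli theorem and a diagonal argument, we may pass to a subsequence along which $F_{u_n,\ell}(\cdot,v)$ converges in $C^\infty(I)$ for all $\ell$ and all rational $v$. Then $F_{u_n}(\cdot,v)$ converges uniformly to the sum $F(\cdot,v)$ of these limits, and
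$$|\partial_p^jF(p,v)|\le C_v\,j!\,c^{-j}\sum_{\ell\ge0}(\ell+1)^je^{-w(\ell)}.$$
Let $j\ge1$. If $\ell=t\Lambda(j)$ with $t\ge1$, then $w(\ell)\ge tj$. Since $te^{-t/2}\le1$, we get $(\ell+1)^je^{-w(\ell)/2}\le(1+\Lambda(j))^j$. This bound is trivial for $\ell\le\Lambda(j)$. As $\sum_\ell e^{-w(\ell)/2}<\infty$, the function $F(\cdot,v)$ is smooth and
$$|\partial_p^jF(p,v)|\le C_v\big(Cj\Lambda(j)\big)^j,\qquad j\ge1.\tag{7}$$

**Step 3.** For rational $v$, put $f_v(p)=F(p,v)-e^{-\alpha v}F(p,0)$. By (5), $f_v$ vanishes on $\mathcal H(Y)\cap I$, and hence on the closure of this set.

Suppose that this set is infinite and that $\mathcal I(w)=\infty$. By Rolle's theorem, all derivatives of $f_v$ vanish at an accumulation point. Then (3), (7) and (F1) show that $f_v\equiv0$ on $I$.

**Step 4.** Suppose that $q\in I$ satisfies $f_v(q)=0$ for all rational $v$. By Helly's theorem, $\mathbb P(S_q>u_n+t)/H(u_n)$ converges along a further subsequence to a non-increasing function $G(t)$, for every $t$. By (4), $g(t)=e^{\alpha t}G(t)$ is bounded above and away from zero.

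Put $h(t)=\psi'(t)e^{-\alpha t}$. By (5), $\int h(t-v)g(t)\,dt=F(q,0)$ for rational $v$, and by continuity for all $v$. The Fourier transform of $h$ at $\tau$ is
$$\sqrt\pi\,(\alpha+i\tau)\,e^{(\alpha+i\tau)^2/4}\ne0.$$
By (F2) and the monotonicity of $G$, the function $g$ is a positive constant. Thus, along the subsequence,
$$\frac{\mathbb P(S_q>u_n+t)}{\mathbb P(S_q>u_n)}\to e^{-\alpha t}.$$

The original sequence $u_n$ was arbitrary. Steps 3 and 4 therefore show that $\mathcal H(Y)\cap I$ is always closed, and that it is finite or equal to $I$ when $\mathcal I(w)=\infty$. The second claim of Part 1 follows by letting $a\uparrow b$. ∎

We turn to the construction. Let $\alpha=1/\gamma$, $s=\alpha+i$, and
$$\Theta=\{(A,B,h):\ A\ge0,\ B>0,\ A+B\le1,\ 0<h\le1\}.$$
A point of $\Theta$ describes a function that takes the values $1$, $h$ and $0$ on sets of measure $B$, $A$ and $1-A-B$. For a complex measure $\nu$ on $\Theta$, set
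$$\|\nu\|_w=\int e^{w(\ln(1/B))}\,d|\nu|,\qquad \mathcal T\nu(p)=\int(B+Ah^p)^{s/p}\,d\nu .$$
The measures with $\|\nu\|_w<\infty$ form a Banach space, and $|\mathcal T\nu(p)|\le\|\nu\|_w$.

Put $\varphi(z)=e^{-s/z}$. The unit mass at $(0,1,1)$ has transform $1$, and pushing a measure forward by $(A,B,h)\mapsto(A/e,B/e,h)$ multiplies its transform by $\varphi$. Hence every polynomial in $\varphi$ is the transform of a finitely supported measure.

Let $D_r$ be the open $r$-neighborhood of $I$ in $\mathbb C$. On $I$, the function $\varphi$ is injective and has non-zero derivative. We may thus fix $\delta\in(0,1/12)$ such that, on $D_{3\delta}$, $\varphi$ is injective and $\operatorname{Im}(s/z)>0$. Write $D=D_\delta$. By (F3) with $\Sigma=\varphi(\overline D)$, each holomorphic $f$ with $|f|\le1$ on $D_{2\delta}$ admits polynomials $Q_N$ of degree at most $N$ with
$$|f-Q_N(\varphi)|\le C\varrho^N\quad\text{on }D.\tag{8}$$
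These polynomials are uniformly bounded on a fixed disc inside $\varphi(D)$. By Cauchy's estimates, the moduli of the coefficients of $Q_N$ sum to at most $C^{N+1}$.

The next lemma produces a prescribed oscillation in $p$ from functions of limited peakedness.

**Lemma C.2.** *There is $C_0=C_0(a,\alpha)\ge1$ with the following property. Let $L\ge1$, let $\tau$ be real with $C_0L\le|\tau|\le\pi e^L$, and put $M=\exp(\pi|\tau|/L+C_0L)$. Then there is a measure $\nu$, carried by $\{B\ge e^{-C_0L}\}$ and of total variation at most $M$, such that*
$$\mathcal T\nu(p)=e^{i\tau p}\big(1+r_1(p)\big)+r_2(p),\qquad p\in I.$$
*Here $r_1$ and $r_2$ are holomorphic on $D$, with $|r_1|\le e^{-L}$ and $|r_2|\le M$.*

*Proof.* For $0<y_0<1<y_1$ we have
$$\int_{y_0}^{y_1}(1+y)^\sigma y^{\zeta-1}dy=\frac{\Gamma(\zeta)\Gamma(-\sigma-\zeta)}{\Gamma(-\sigma)}-\sum_{j\ge0}\binom\sigma j\frac{y_0^{\zeta+j}}{\zeta+j}+\sum_{j\ge0}\binom\sigma j\frac{y_1^{\sigma+\zeta-j}}{\sigma+\zeta-j}.\tag{9}$$
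For $0<\operatorname{Re}\zeta<-\operatorname{Re}\sigma$, this is the beta integral with its two tails expanded in binomial series. By analytic continuation, it holds whenever neither $-\zeta$ nor $\sigma+\zeta$ is a non-negative integer.

Take $\zeta=i\tau/L$ and $\sigma=s/p$. By choosing $C_0$ large, we may assume that $|\zeta|\ge2+2\sup_{z\in D_{2\delta}}|s/z|$. Let $B=e^{-L(a+2)}$. Let $\nu^0$ be the image of the measure $Le^{\pi|\zeta|}e^{i\tau t}dt$ on $[0,a+1]$ under the map $t\mapsto(Be^{Lt},B,e^{-L})\in\Theta$. Then
$$\mathcal T\nu^0(p)=e^{\pi|\zeta|}B^\sigma\int_0^{a+1}\big(1+e^{L(t-p)}\big)^\sigma e^{i\tau t}L\,dt.$$
The substitution $y=e^{L(t-p)}$ and (9) give $\mathcal T\nu^0(p)=e^{i\tau p}g(p)+r(p)$, where
$$g(p)=e^{\pi|\zeta|}B^\sigma\,\frac{\Gamma(\zeta)\Gamma(-\sigma-\zeta)}{\Gamma(-\sigma)},$$
$$r(p)=e^{\pi|\zeta|}B^\sigma\sum_{j\ge0}\binom\sigma j\left(\frac{e^{i\tau(a+1)}e^{(\sigma-j)L(a+1-p)}}{\sigma+\zeta-j}-\frac{e^{-jLp}}{\zeta+j}\right).$$

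Both functions extend holomorphically to $p\in D_{2\delta}$. On that set, $\operatorname{Re}p$ and $\operatorname{Re}(a+1-p)$ exceed $5/6$, the denominators in the series have modulus at least $1$, and the binomial coefficients grow at most polynomially in $j$, uniformly in $p$. Hence $|r|\le e^{\pi|\zeta|+CL}$.

Since $\sigma$ stays in a compact subset of the upper half-plane, $|\Gamma(-\sigma)|$ is bounded above and away from zero. Stirling's formula gives
$$|\Gamma(\zeta)\Gamma(-\sigma-\zeta)|\asymp|\zeta|^{-\operatorname{Re}\sigma-1}e^{-\pi|\zeta|}.$$
As $1\le|\zeta|\le\pi e^L$, it follows that $e^{-CL}\le|g|\le e^{CL}$ on $D_{2\delta}$.

Apply (8) to $e^{-CL}/g$, with $N=\lceil C'L\rceil$ and $C'$ large. We obtain a polynomial $Q$ of degree $O(L)$, with absolute coefficient sum $e^{O(L)}$, such that $|gQ(\varphi)-1|\le e^{-L}$ on $D$. The corresponding combination $\nu$ of push-forwards of $\nu^0$ satisfies $\mathcal T\nu=Q(\varphi)\mathcal T\nu^0$. For large $C_0$, it has the stated properties with $r_1=gQ(\varphi)-1$ and $r_2=rQ(\varphi)$. ∎

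The bound on $r_2$ is large. However, $r_2$ is holomorphic on a fixed domain, and this makes it small compared with $e^{i\tau p}$ in a suitable Beurling algebra.

**Proposition C.1.** *Let $\mathcal I(w)<\infty$. There is an algebra $\mathcal B$ as in (F4), with period $2a$, such that every $f\in\mathcal B$ agrees on $I$ with $\mathcal T\nu$ for some $\nu$ with $\|\nu\|_w<\infty$. Consequently, every closed $E\subset I$ is the zero set in $I$ of such a transform.*

*Proof.* **Step 1.** Let $e_n(p)=e^{i\pi np/a}$, $\tau=\pi n/a$ and $L=\Lambda(\sqrt{|n|})/C_0$. By (3),
$$\frac{\ln t}{2\Lambda(t)}\le\int_{\sqrt t}^t\frac{du}{u\Lambda(u)}\to0,\qquad t\to\infty.$$
Also $\Lambda(t)\le\Lambda(1)t$ for $t\ge1$. Thus, for large $|n|$, we have $L\ge\ln|n|$ and $C_0L\le|\tau|$, and Lemma C.2 applies. Call the resulting measure $\nu_n$. Since $w(C_0L)=\sqrt{|n|}$, there is a constant $C_1$ with
$$\ln M+w(C_0L)\le C_1|n|/\Lambda(\sqrt{|n|}).$$
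Define
$$\Omega(u)=2C_1\int_0^u\frac{dt}{\Lambda(\sqrt{\max(1,t)})}.$$
This function is concave and increasing. By Tonelli's theorem and (3), $\int_1^\infty u^{-2}\Omega(u)\,du<\infty$. Let $\mathcal B$ be the corresponding algebra, so that $\|e_n\|=e^{\Omega(|n|)}$. For large $|n|$,
$$\max\big(M,\|\nu_n\|_w\big)\le\|e_n\|^{1/2},\tag{10}$$
and $\|e_n\|\to\infty$ as $|n|\to\infty$.

**Step 2.** The algebra is invariant under translation, reflection and conjugation. By (F4), it therefore contains even non-negative functions that are positive at $0$ and have arbitrarily small support. We call them bumps.

Take a continuous periodic function that equals $p$ on $I'=[1-\delta/2,a+\delta/2]$ and has range $I'$. Convolve it with a bump of integral $1$ supported in $[-\delta/2,\delta/2]$. The result $\iota\in\mathcal B$ equals $p$ on $I$, and its spectrum lies in $I'$. For $r$ holomorphic on $D$, the Cauchy integral $\frac1{2\pi i}\oint r(z)(z-\iota)^{-1}dz$ over a fixed contour in $D$ around $I'$ shows that
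$$r\circ\iota\in\mathcal B,\qquad \|r\circ\iota\|\le C\sup_D|r|,\qquad r\circ\iota=r\ \text{ on }I.\tag{11}$$

**Step 3.** Set $\varepsilon_n=e_n\cdot(r_1\circ\iota)+r_2\circ\iota$. By (10) and (11), $\|\varepsilon_n\|\le Ce^{-L}\|e_n\|+C\|e_n\|^{1/2}$. Hence, for large $|n|$,
$$\mathcal T\nu_n=e_n+\varepsilon_n\ \text{ on }I,\qquad \|\varepsilon_n\|\le\tfrac12\|e_n\|,\qquad \|\nu_n\|_w\le C\|e_n\|.\tag{12}$$
For each of the finitely many remaining $n$, use (8) to approximate $e_n$ on $D$ by a polynomial $Q(\varphi)$. Let $\nu_n$ be a finitely supported measure with transform $Q(\varphi)$, and set $\varepsilon_n=(Q(\varphi)-e_n)\circ\iota$. If the approximation is close enough, (11) shows that (12) holds for these $n$ too, with a larger $C$.

Since $\mathcal B$ is a weighted $\ell^1$-space, the assignments $e_n\mapsto\nu_n$ and $e_n\mapsto\varepsilon_n$ extend to bounded linear maps $\mathsf S$ and $\mathsf R$. They satisfy $\|\mathsf R\|\le1/2$ and $\mathcal T\mathsf Sf=f+\mathsf Rf$ on $I$. Thus $\nu=\mathsf S(\mathrm{Id}+\mathsf R)^{-1}f$ satisfies $\mathcal T\nu=f$ on $I$.

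Finally, choose countably many translated bumps $\chi_j$ that vanish on $E$ and whose positivity sets cover $I\setminus E$. The zero set in $I$ of $\sum_j2^{-j}\chi_j/\|\chi_j\|\in\mathcal B$ is $E$. ∎

*Proof that the listed sets occur, and of Part 3.* If $E=I$, take $Y(t)=Vt$ with $\mathbb P(V>x)=x^{-\alpha}$ for $x\ge1$.

Let $E\ne I$, and put $\tilde w(\ell)=w(2\ell)+\ell^2$. We need a measure $\nu$ with $\|\nu\|_{\tilde w}<\infty$ whose transform has zero set $E$ in $I$. If $E$ is finite, take a finitely supported measure with transform $\prod_{q\in E}(\varphi-\varphi(q))$. If $E$ is closed and $\mathcal I(w)<\infty$, then $\tilde w$ is a weight with $\mathcal I(\tilde w)<\infty$, and Proposition C.1 provides $\nu$. In both cases $\nu\ne0$. Write $d\nu=\vartheta\,d|\nu|$ with $|\vartheta|=1$.

For $\theta=(A,B,h)$, consider the law with an atom $1-A-B$ at $0$ and density $B+(A/h)\mathbf 1_{(0,h)}$ on $(0,1)$. Its quantile function $y_\theta$ satisfies $y_\theta(0)=0$ and $y_\theta(1)=1$, has Lipschitz constant at most $1/B$, and
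$$\|y_\theta\|_p^p=\frac{B+Ah^p}{p+1}.$$
Let $Y=\mathcal Ry_\theta$, where $(\mathcal R,\theta)$ has the law
$$\kappa\,\alpha r^{-\alpha-1}\Big(1+\tfrac12\operatorname{Re}\big(r^{-i}\vartheta(\theta)\big)\Big)\,dr\,|\nu|(d\theta),\qquad r\ge1,$$
with a normalizing constant $\kappa$. For $x\ge1$, integration over $r>x/\|y_\theta\|_p$ gives
$$x^\alpha\,\mathbb P(\|Y\|_p>x)=\kappa\int\|y_\theta\|_p^\alpha\,d|\nu|+\frac\kappa2\operatorname{Re}\Big(\frac\alpha s\,x^{-i}(p+1)^{-s/p}\,\mathcal T\nu(p)\Big).$$
The second term is at most half of the first in modulus. It vanishes for $p\in E$. For $p\in I\setminus E$, the right side is a positive non-constant periodic function of $\ln x$, so $p\notin\mathcal H(Y)$.

The variable $V_0=\mathcal R/B\ge1$ is a Lipschitz constant for $Y$. Its survival function $\bar F$ is continuous. Since $\int B^{-\alpha}d|\nu|<\infty$, we have $C^{-1}x^{-\alpha}\le\bar F(x)\le Cx^{-\alpha}$ for $x\ge1$. Hence $V=(C/\bar F(V_0))^\gamma$ is Pareto distributed, and $V_0\le V\le C^{2\gamma}V_0$.

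We have $\|Y\|_\infty=\mathcal R$, and both $K$ and $V/\|Y\|_\infty$ are at most $C_2/B$ for a constant $C_2\ge1$. For $\ell\ge2\ln C_2$ and $x\ge1$, Markov's inequality gives
$$\mathbb P\big(\ln(C_2/B)\ge\ell,\ \mathcal R>x\big)\le Cx^{-\alpha}e^{-\tilde w(\ell/2)}\le Cx^{-\alpha}e^{-w(\ell)}.$$
As $\mathbb P(\|Y\|_1>x)\ge C^{-1}x^{-\alpha}$, both versions of (1) follow. ∎

## D. Proofs of Corollary 1, Theorem 3 and Theorem 4

*Proof of Corollary 1.* Suppose that $V\le r\|Y\|_\infty$ with $r\ge1$, and let $0<\varepsilon<1$. Then $|Y|\ge(1-\varepsilon)\|Y\|_\infty$ on an interval of length $(\varepsilon/r)^{1/\eta}$, so
$$\|Y\|_q\ge(1-\varepsilon)(\varepsilon/r)^{1/(\eta q)}\|Y\|_\infty.\tag{13}$$
Take $q=1$ and $\varepsilon=1/2$. For large $\ell$, we see that $\ln K\ge\ell$ implies $\ln(V/\|Y\|_\infty)\ge\eta\ell/2$. Thus (1) holds with the weight $w(\eta\ell/2)$, whose integral also diverges. Theorem 2 gives the claim for finite $p$.

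Now fix $\varepsilon\in(0,1)$. Choose $r$ so that $\mathbb P(V>r\|Y\|_\infty\mid\|Y\|_\infty>x)\le\varepsilon$ for large $x$. Then choose $q$ so that the factor in (13) is at least $(1-\varepsilon)^2$. For large $x$,
$$\mathbb P(\|Y\|_q>x)\le\mathbb P(\|Y\|_\infty>x)\le(1-\varepsilon)^{-1}\,\mathbb P\big(\|Y\|_q>(1-\varepsilon)^2x\big).$$
Since $\|Y\|_q\in RV_\gamma$ and $\varepsilon$ is arbitrary, $\|Y\|_\infty\in RV_\gamma$. ∎

*Proof of Theorem 3.* **Step 1.** By (4), the index in (2) does not depend on $p$. Put $\alpha=1/\gamma$. Then $e^{\alpha u}\mathbb P(S_p>u)$ is bounded above for $u\in\mathbb R$ and away from zero for $u\ge0$, uniformly in $p\le b$.

Take a non-degenerate compact interval on which (2) holds. For each integer $N\ge1$, consider its points $p$ for which there is $c_p\in[0,N]$ with
$$|e^{\alpha u}\mathbb P(S_p>u)-c_p|\le Ne^{-u/N},\qquad u\in\mathbb R.\tag{14}$$
These sets cover the interval. They are closed, by weak continuity of the law of $S_p$ and right-continuity in $u$. By Baire's theorem, (14) holds with a single $N$ on a non-degenerate compact interval $J$. Choose $a\in(1,b)$ so that $I=[1,a]$ contains $J$ and $q$.

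**Step 2.** For real $\tau$, define
$$\psi_\tau(t)=e^{i\tau t}\psi(t),\qquad \Phi_u(p,\tau)=e^{\alpha u}\,\mathbb E\psi_\tau(S_p-u),\qquad m(\tau)=\alpha\int_{\mathbb R}\psi_\tau(t)e^{-\alpha t}dt.$$
Since $K$ is bounded, Lemma C.1 and (6) show that $\Phi_u(\cdot,\tau)$ extends holomorphically to a fixed convex neighborhood $D$ of $I$, with $|\Phi_u|\le Ce^{|\tau|}$. For $p\in J$, integration by parts and (14) give
$$\Phi_u(p,\tau)=c_pm(\tau)+O\big((1+|\tau|)e^{-u/N}\big).$$

Let $u'\ge u\ge0$. As $|m(\tau)|\le m(0)$, the function
$$\Phi_u(\cdot,\tau)-\frac{m(\tau)}{m(0)}\,\Phi_{u'}(\cdot,0)$$
is bounded by $Ce^{|\tau|}$ on $D$ and by $Ce^{|\tau|-u/N}$ on $J$. By (F5), its modulus at $q$ is at most $Ce^{|\tau|-\beta u}$, where $\beta>0$ does not depend on $u$, $u'$ or $\tau$. The case $\tau=0$ shows that $\Phi_u(q,0)/m(0)$ has a limit $c_q$ as $u\to\infty$. Letting $u'\to\infty$, we obtain
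$$|\Phi_u(q,\tau)-c_qm(\tau)|\le Ce^{|\tau|-\beta u}.\tag{15}$$

**Step 3.** The two terms in (15) are the Fourier transforms of the positive measures
$$\mu_u(dt)=e^{\alpha u}\psi(t)\,\mathbb P(S_q-u\in dt),\qquad \mu(dt)=c_q\alpha\psi(t)e^{-\alpha t}dt.$$
Let $A\subset(0,1]$ be an interval, and apply (F6) with $\Delta=\beta u/2$. For large $u$, Fourier inversion and (15) give $|\int f_\pm\,d(\mu_u-\mu)|\le Ce^{-\beta u/2}$. Since $\mu$ has a bounded density, $|\mu_u(A)-\mu(A)|\le C/u$, uniformly in $A$. Integrating $1/\psi$ against $\mu_u-\mu$ by parts gives
$$e^{\alpha u}\,\mathbb P(u<S_q\le u+1)=c_q(1-e^{-\alpha})+O(1/u).$$
Summation over $u,u+1,\ldots$ yields $e^{\alpha u}\mathbb P(S_q>u)=c_q+O(1/u)$. By Step 1, $c_q>0$. This proves Part 1.

For Part 2, note that the variance of $\psi(S_q-u)$ is at most its mean. By (15) with $\tau=0$ and Chebyshev's inequality,
$$\sum_{i=1}^n\psi(\ln X_i-u)=nc_qm(0)e^{-\alpha u}\Big(1+O_{\mathbb P}\big(n^{-\beta\lambda}+n^{-(1-\alpha\lambda)/2}\big)\Big).$$
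The same holds with $u+1$ in place of $u$. Taking the logarithm of the ratio completes the proof. ∎

*Proof of Theorem 4.* Let $\alpha=1/\gamma$ and
$$\chi(\ell,t)=\sqrt{t/\pi}\int_{1/3}^{2/3}e^{-t(\ell-r)^2}dr,$$
so that $0\le\chi\le1$ for real $\ell$ and $t>0$. Let $(T,W)$ have the density
$$\kappa e^{-\alpha t}\big(1+\chi(\ell,t)\cos t^2\big),\qquad t>0,\ 0\le\ell\le1,$$
with a normalizing constant $\kappa$. Set $Y=e^{T+W/q}\mathbf 1_{[0,e^{-W}]}$. Then $\|Y\|_\infty/\|Y\|_1=e^W\le e$, and $S_p=T+\theta W$ with $\theta=1/q-1/p$. For $v>2$, the density of $S_p$ is
$$\kappa e^{-\alpha v}\left(\int_0^1e^{\alpha\theta\ell}d\ell+\operatorname{Re}\int_0^1e^{\alpha\theta\ell}\chi(\ell,v-\theta\ell)\,e^{i(v-\theta\ell)^2}d\ell\right).$$

Suppose that $p\ne q$. The second integrand is holomorphic near the rectangle of points $\ell=x+iy$ with $0\le x\le1$, $|y|\le|\theta|$ and $\theta y\le0$. Let $d(x)$ be the distance from $x$ to $[1/3,2/3]$. On the rectangle,
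$$|\chi(\ell,v-\theta\ell)|\le C\sqrt v\,e^{-v(d(x)^2-y^2)},\qquad \big|e^{i(v-\theta\ell)^2}\big|\le Ce^{-2v|\theta y|}\le Ce^{-2vy^2}.$$
Move the path of integration to the other three sides, where $d(x)^2+y^2\ge\min(1/9,\theta^2)$. The second integral is then exponentially small in $v$, which proves (2).

For $p=q$, we have $\int_0^1\chi(\ell,v)\,d\ell=1/3+O(e^{-v/9})$. Two integrations by parts give
$$\int_u^\infty e^{-\alpha v}\cos v^2\,dv=e^{-\alpha u}\Big(-\frac{\sin u^2}{2u}+O(u^{-2})\Big).$$
This proves the tail expansion, with $c_q=\kappa\gamma$. A further integration by parts gives $\int_u^\infty\mathbb P(S_q>v)\,dv=c_q\gamma e^{-\alpha u}(1+O(u^{-2}))$, and hence
$$\mathbb E(S_q-u\mid S_q>u)=\gamma+\frac{\sin u^2}{6u}+O(u^{-2}).$$
Given $u_n=u$, the Hill estimator is distributed as the average of $k$ independent copies of this excess. Their variance is bounded uniformly in $u$, and $u_n\to\infty$ in probability. Chebyshev's inequality gives the last claim. ∎

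## E. Details related to Example 2

Let $\eta>0$ be smaller than all the Hurst indices, and let $V_Z$ be the $\eta$-Hölder constant of $Z$. Then $\|Z\|_\infty\le V_Z$, and we may take $V=\mathcal RV_Z$. Gaussian concentration and the small ball estimate for fractional Brownian motion [14] give $c>0$ such that
$$\mathbb P(V_Z\ge r\mid\mathcal R)+\mathbb P(\|Z\|_\infty\le1/r\mid\mathcal R)\le Ce^{-r^c},\qquad r>0.$$
In particular, $\mathbb P(V_Z\ge r\|Z\|_\infty\mid\mathcal R)\le Ce^{-r^{c/2}}$. By the conditional Cauchy–Schwarz inequality,
$$\mathbb P\big(V\ge r\|Y\|_\infty,\ \|Y\|_\infty>x\big)\le Ce^{-r^{c/2}/2}\,\mathbb Ee^{-(x/\mathcal R)^c/2}.$$
The last expectation equals $\mathbb P(\mathcal R\xi>x)$ for an independent Weibull variable $\xi$. By Potter's bounds, it is $O(\mathbb P(\mathcal R>x))$.

On the other hand, $Z(1)$ is standard normal given $\mathcal R$, so $\mathbb P(\|Y\|_\infty>x)\ge C^{-1}\mathbb P(\mathcal R>x)$. The assumption of Corollary 1 therefore holds with $w(\ell)=(e^{c\ell/2}-1)/2$, for which $\mathcal I(w)=\infty$.
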